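\documentclass[11pt,reqno]{amsart}
\usepackage[comma]{natbib}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\leL}{\leq_{\rm Lorenz}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Lorenz ordering in the infection rate]{Lorenz ordering in the infection rate of parasite burden distributions with density-dependent deaths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E15, 92D25}

\begin{abstract}
We study how the infection rate affects the Lorenz curve of the limiting parasite burden when the per capita death rate $\sigma(m)$ is non-decreasing in the burden $m$. Unless $\sigma$ is constant, the burden is not Lorenz monotone on any interval of infection rates. If $\sigma$ is a positive combination of powers $m^\alpha$ with $0\le\alpha\le1$, we determine exactly which pairs of infection rates give ordered distributions. The condition is a single inequality involving the two means and the probabilities of zero and one parasite, and it always holds when the mean is at least doubled. This covers the Conway-Maxwell-Poisson distribution with $1<\nu\le2$ and the Bessel distribution with $\nu\ge0$. For all $\nu>1$ and all $\nu>-1$ respectively, the condition is exact once both means are sufficiently large, and the required gap between the means grows logarithmically.
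\end{abstract}

\maketitle

\section{Introduction}

Suppose that a host, initially uninfected, picks up parasites one at a time at the points of a Poisson process of rate $\phi$. While the host carries $m$ parasites, each of them dies at rate $\sigma(m)$, where
\begin{equation}
0<\sigma(1)\le\sigma(2)\le\cdots<\infty. \label{eq:dd}
\end{equation}
The parasites have no effect on the host's survival. This model appears in \citet{AG:82} and \citet{BP:00}. At large ages the burden of a surviving host has the limiting distribution $\pi(\phi,\sigma)$ given by
\begin{equation}
\pi_m(\phi,\sigma)=\frac{1}{Z(\phi)}\,\frac{\phi^m}{m!\,\sigma(1)\cdots\sigma(m)},\qquad m\ge0, \label{eq:pi}
\end{equation}
where $Z(\phi)$ makes the probabilities sum to one. A constant $\sigma$ gives the Poisson distribution.

\begin{example}
The choice $\sigma(m)=m^{\nu-1}$ gives the Conway-Maxwell-Poisson distribution \citep{CM:61}. It satisfies (\ref{eq:dd}) when $\nu\ge1$.
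\end{example}

\begin{example}
The choice $\sigma(m)=\nu+m$, $\nu>-1$, gives the Bessel distribution \citep{YK:00}.
\end{example}

Following \citet{Poulin:93}, we understand aggregation as inequality in the way parasites are shared among hosts, and compare it by means of Lorenz curves.

\begin{definition}
A non-negative random variable $X$ with quantile function $F^{-1}$ and mean $\mu\in(0,\infty)$ has \emph{Lorenz curve} $L_X(u)=\mu^{-1}\int_0^uF^{-1}(y)\,dy$, $0\le u\le 1$. We write $X\leL Y$ if $L_X\ge L_Y$ on $[0,1]$.
\end{definition}

The relation $X\leL Y$ holds exactly when $X/\E X$ is smaller than $Y/\E Y$ in the convex order, that is, when
\begin{equation}
\E(X/\E X-t)_+\le \E(Y/\E Y-t)_+\quad\text{for all }t\ge0 \label{eq:stoploss}
\end{equation}
\citep[Section 3.A]{SS:07}. The Gini index, the Pietra index and the coefficient of variation of $X$ are then at most those of $Y$ \citep{AS:18}.

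In the standard models without density dependence, heavier infection reduces aggregation in this sense. This is known for the negative binomial distribution \citep{ML:24}, the Tallis-Leyton model \citep{M:25a} and Isham's model \citep{M:25b}. The usual argument is to thin the more heavily infected population, and it is not available when parasites interact. For the present model, \citet{CM:26} proved that stronger density dependence reduces aggregation when the mean is held fixed. In their Section 2.3 they asked whether the distributions are Lorenz ordered when $\sigma$ is fixed and $\phi$ varies. They noted that any such ordering must be decreasing in $\phi$, and gave numerical examples in which the Gini or Pietra index is not monotone.

We first show that the answer is negative for every non-constant $\sigma$ satisfying (\ref{eq:dd}), and on every interval of infection rates (Theorem \ref{thm:nowhere}). The problem is then to decide which pairs of rates do give ordered distributions. Let $X_i\sim\pi(\phi_i,\sigma)$ have mean $\mu_i$, where $\phi_1<\phi_2$. Our main result (Theorem \ref{thm:main}) concerns non-constant death rates of the form
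\begin{equation}
\sigma(m)=\sum_{i=1}^n b_i\,m^{\alpha_i},\qquad b_i>0,\quad 0\le\alpha_i\le1. \label{eq:class}
\end{equation}
For these rates, $X_2\leL X_1$ if and only if
\begin{equation}
\Prob(X_2=0)+\Big(1-\frac{\mu_1}{\mu_2}\Big)\Prob(X_2=1)\le\Prob(X_1=0). \label{eq:C}
\end{equation}
Thus one Lorenz curve lies above the other precisely when the gain in prevalence is at least $(1-\mu_1/\mu_2)\Prob(X_2=1)$. Equivalently,
\begin{equation}
\frac{Z(\phi_2)}{Z(\phi_1)}\ge1+\Big(1-\frac{\mu_1}{\mu_2}\Big)\frac{\phi_2}{\sigma(1)}. \label{eq:CZ}
\end{equation}
Some restriction on $\sigma$ is needed for this equivalence (Example \ref{ex:cmp}). For sufficiently large means, however, it extends to every Conway-Maxwell-Poisson distribution with $\nu>1$ and every Bessel distribution. For these families we find the required gap $\mu_2-\mu_1$ up to $o(1)$ (Theorem \ref{thm:large}) and describe the Gini and Pietra indices at large means (Corollary \ref{cor:indices}).

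Criteria involving only an end point of the support are known for the usual stochastic order \citep{Yu:09,KM:10}, where they follow from the shape of a likelihood ratio. The difficulty here is that $X_1/\mu_1$ and $X_2/\mu_2$ live on different lattices. We count sign changes, as \citet{CM:26} do, over the range in which the two lattices have drifted apart by less than one step. Beyond that range we use a maximum principle and two-sided bounds on the Stein kernel. For Stein kernels and their use in comparing distributions, see \citet{CP:89} and \citet{LRS:17}; \citet{DLU:12} give other links between Stein's method and stochastic orders.

\section{Main results}

\subsection{Preliminaries}

Let $d(m)=m\sigma(m)$ be the total death rate, with $d(0)=0$. Let $X\sim\pi(\phi,\sigma)$ have probability mass function $p$, mean $\mu$ and variance $V$. We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$. The functions $f$ and $g$ below have at most polynomial growth.

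Since $d(m+1)p(m+1)=\phi p(m)$, we have $\E d(X)=\phi$ and $\E[Xf(X)]=\phi\,\E[f(X+1)/\sigma(X+1)]$. Hence $V-\mu=\phi\Cov(X,1/\sigma(X+1))\le0$, with strict inequality unless $\sigma$ is constant \citep[Theorem 3]{BP:00}. The mean increases from $0$ to $\infty$ with $\phi$ \citep[Section 2.1]{CM:26}, so either may be used as the parameter. Differentiating (\ref{eq:pi}) gives
\begin{equation}
\phi\,\partial_\phi\E f(X)=\Cov(X,f(X)),\qquad \partial_\mu\log\phi=\frac1V,\qquad\partial_\mu\log Z=\frac\mu V. \label{eq:deriv}
\end{equation}

The \emph{Stein kernel} of $X$ is the positive sequence $\tau$ defined by
\[
\tau(k)p(k)=\E[X-\mu;X>k]=\Cov(X,\mathbf 1_{\{X>k\}}),\qquad k\ge0.
\]
It satisfies
\begin{equation}
\Cov(X,f(X))=\E\big[\tau(X)(f(X+1)-f(X))\big],\qquad \tau(k)+k-\mu=\frac{d(k)}{\phi}\tau(k-1)\quad(k\geq 1). \label{eq:stein}
\end{equation}
In particular, $\E\tau(X)=V$. Also $\tau(k)\le\mu$, because $1/\sigma$ is non-increasing and so
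\[
\E[X;X>k]=\E[\phi/\sigma(X+1);X\ge k]\le\mu\,\Prob(X\ge k).
\]
To compare $\tau$ with a trial sequence $g$, define the \emph{residual} of $g$ by
\[
e(m)=\frac{d(m)}{\phi}g(m-1)-g(m)-(m-\mu),\qquad m\ge0,
\]
where the first term is zero when $m=0$. By telescoping,
\begin{equation}
\E e(X)=0,\qquad \E[e(X);X>k]=(g(k)-\tau(k))p(k). \label{eq:residual}
\end{equation}
So if $e$ is non-negative up to some point and non-positive afterwards, then $g\le\tau$. With the opposite sign pattern, $g\ge\tau$.

When comparing $\phi_1<\phi_2$, we attach subscripts $1$ and $2$ to these quantities and put
\[
r=\mu_1/\mu_2,\qquad \eps=1-r.
\]
As $L_X$ vanishes exactly on $[0,p(0)]$ and $p_2(0)<p_1(0)$, we never have $X_1\leL X_2$. Either $X_2\leL X_1$ or the Lorenz curves cross. For integers $j,k\ge0$ define
\begin{align}
\Phi(j,k)&=\E[rX_2-k;X_2>j]-\E(X_1-k)_+ \label{eq:Phi1}\\
&=\E[k-rX_2;X_2\le j]-\E(k-X_1)_+. \label{eq:Phi2}
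\end{align}
The two expressions agree because $rX_2$ and $X_1$ have the same mean. The maximum of $\Phi(j,k)$ over $j$ is attained at $j=\lfloor k/r\rfloor$ and equals $\E(rX_2-k)_+-\E(X_1-k)_+$. The function $t\mapsto\E(rX_2-t)_+$ is convex, while $t\mapsto\E(X_1-t)_+$ is linear between integers. Therefore (\ref{eq:stoploss}) gives
\begin{equation}
X_2\leL X_1\quad\Longleftrightarrow\quad\Phi(j,k)\le0\ \text{ for all }j,k\ge0. \label{eq:iff}
\end{equation}
Condition (\ref{eq:C}) is the inequality $\Phi(1,1)\le0$, so it is necessary for every $\sigma$.

\subsection{Nearby infection rates}

\begin{theorem}\label{thm:nowhere}
Suppose $\sigma$ satisfies (\ref{eq:dd}) and is not constant. Every $\phi>0$ has a neighbourhood in which any two distinct infection rates give crossing Lorenz curves.
\end{theorem}

\begin{proof}
Regard $\Phi(k,k)$ as a smooth function of $(\phi_1,\phi_2)\in(0,\infty)^2$. It vanishes when $\phi_1=\phi_2$. By (\ref{eq:deriv}), the value of $\phi_2\,\partial_{\phi_2}\Phi(k,k)$ at $(\phi,\phi)$ is
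\begin{equation}
R_k=\E\big[(X-\mu)(X-k)-(V/\mu)X;\,X>k\big]. \label{eq:R}
\end{equation}
Since $V<\mu$, we can choose $k$ with $(1-V/\mu)k>\mu$. Then
\[
R_k\ge\E\big[(1-V/\mu)X-\mu;X>k\big]>0.
\]
By continuity of the derivative, $\Phi(k,k)>0$ whenever $\phi_1<\phi_2$ are both close enough to $\phi$. Now apply (\ref{eq:iff}).
\end{proof}

\subsection{The ordering criterion}

\begin{theorem}\label{thm:main}
Suppose $\sigma$ is non-constant and of the form (\ref{eq:class}), and let $\phi_1<\phi_2$. Then $X_2\leL X_1$ if and only if (\ref{eq:C}) holds.

For each $\mu_2>0$, equality holds in (\ref{eq:C}) at exactly one value $\mu_1=\mu_*(\mu_2)$ in $(0,\mu_2)$, and $\mu_*(\mu_2)\ge\mu_2/2$. The distributions are ordered if $\mu_1\le\mu_*(\mu_2)$, and their Lorenz curves cross if $\mu_*(\mu_2)<\mu_1<\mu_2$.
\end{theorem}

For constant $\sigma$ the order always holds by thinning, and so does (\ref{eq:CZ}), which reads $e^{\mu_2-\mu_1}\ge1+\mu_2-\mu_1$.

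The proof uses three lemmas. The first treats $j=k$ in (\ref{eq:iff}), assuming that
\begin{equation}
\frac1{\sigma(m)}=\int_{(0,1]}z^m\,\Lambda(dz),\qquad m\ge1, \label{eq:cm}
\end{equation}
for some positive measure $\Lambda$. This holds for (\ref{eq:class}), because the reciprocal of a positive Bernstein function is completely monotone and hence a Laplace transform \citep[Chapters 1 and 3]{SSV:12}. It also holds for $\sigma(m)=m^{\nu-1}$, $\nu>1$, and $\sigma(m)=\nu+m$, $\nu>-1$, whose reciprocals are the Laplace transforms of $t^{\nu-2}/\Gamma(\nu-1)$ and $e^{-\nu t}$.

\begin{lemma}\label{lem:diag}
Suppose $\sigma$ is non-constant and satisfies (\ref{eq:cm}).
\begin{enumerate}[(i)]
\item If (\ref{eq:C}) holds, then $\Phi(k,k)\le0$ for all $k\ge0$.
\item For each $\mu_2$, equality holds in (\ref{eq:C}) at exactly one value $\mu_1=\mu_*(\mu_2)$ in $(0,\mu_2)$. For $\mu_1<\mu_2$, condition (\ref{eq:C}) holds if and only if $\mu_1\le\mu_*(\mu_2)$.
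\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $H(k)=\Phi(k,k)$ and $H(-1)=0$. Then $H(0)=0$, and $H(k)\to0$ as $k\to\infty$ by (\ref{eq:Phi1}). From (\ref{eq:Phi2}),
\[
H(k)=\E(k-X_2)_++\eps\,\E[X_2;X_2\le k]-\E(k-X_1)_+.
\]
Hence $H(k+1)-2H(k)+H(k-1)=p_2(k)\xi_k$ for $k\ge0$, where
\begin{equation}
\xi_k=1-\eps k+\frac{\eps\phi_2}{\sigma(k+1)}-\frac{Z_2}{Z_1}\rho^k,\qquad\rho=\frac{\phi_1}{\phi_2}. \label{eq:xi}
\end{equation}
The sequence
\[
\rho^{-k}(\xi_{k+1}-\xi_k)=\frac{Z_2}{Z_1}(1-\rho)-\eps\rho^{-k}-\eps\phi_2\int(z/\rho)^kz(1-z)\,\Lambda(dz)
\]
is concave in $k$. So $\xi$ is first non-increasing, then increasing, then non-increasing, where some stretches may be empty. Also $\xi_k\to-\infty$, and (\ref{eq:C}) says that $\xi_0\le0$. It follows that $\{k:\xi_k>0\}$ is empty or a finite interval $\{a,\dots,b\}$.

In the first case $H$ is concave, and $H(-1)=H(0)=0$ gives $H\le0$. In the second case the same argument gives $H\le0$ on $\{-1,\dots,a\}$. On $\{b,b+1,\dots\}$ the sequence $H$ is concave and tends to zero, so it is non-positive there too. On $\{a-1,\dots,b+1\}$ it is convex with non-positive end values. Thus $H\le0$ everywhere.

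(ii) For fixed $\phi_2$,
\[
Z(\phi_1)\Phi(1,1)=\big(p_2(0)+p_2(1)\big)Z(\phi_1)-\frac{p_2(1)}{\mu_2}\phi_1Z'(\phi_1)-1
\]
is an entire power series in $\phi_1$. Its constant term is negative, and for $m\ge1$ its $m$th coefficient has the sign of $p_2(0)+p_2(1)-mp_2(1)/\mu_2$. The coefficients change sign at most twice, so by Descartes' rule for power series \citep[Part V, Chapter 1]{PS:76} there are at most two positive zeros. One of them is $\phi_2$. The series is negative near zero. It is positive just below $\phi_2$, by part (i) and the proof of Theorem \ref{thm:nowhere}. Hence it has exactly one zero in $(0,\phi_2)$, where it changes from negative to positive.
\end{proof}

The second lemma is a maximum principle. It turns any remaining failure of the order into an inequality between Stein kernels.

\begin{lemma}\label{lem:max}
Suppose $\sigma$ satisfies (\ref{eq:dd}), and that either $r\le1/2$ or $\Phi(k,k)\le0$ for all $k$. If $X_2\leL X_1$ fails, then there are integers $k\ge1$ and $j=\lfloor k/r\rfloor\ge k+1$ such that $\Phi(j,k)>0$ and
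\begin{equation}
(s+\eps+\theta)P+(1-s)Q<1. \label{eq:max}
\end{equation}
Here $s=r(j+1)-k\in(0,r]$,
\[
P=\frac{\tau_1(k)}{r\tau_2(j)},\qquad Q=\frac{\tau_1(k-1)}{r\tau_2(j)}\cdot\frac{d(k)\,\phi_2}{d(j+1)\,\phi_1},
\]
and $\theta=rd(2)/\phi_2$ if $(j,k)=(2,1)$, while $\theta=0$ otherwise.
\end{lemma}

\begin{proof}
The quantity $\max_j\Phi(j,k)$ vanishes at $k=0$ and tends to zero as $k\to\infty$. So $\Phi$ attains a positive overall maximum at some $(j,k)$ with $k\ge1$ and $j=\lfloor k/r\rfloor$. Either hypothesis forces $j\ge k+1$. With $D=\Prob(X_2>j)-\Prob(X_1>k)$, equation (\ref{eq:Phi1}) gives
\begin{align*}
\Phi(j+1,k+1)-\Phi(j,k)&=(1-s)p_2(j+1)-D,\\
\Phi(j-1,k-1)-\Phi(j,k)&=(s+\eps)p_2(j)+D-p_1(k).
\end{align*}
Both differences are non-positive. When $(j,k)=(2,1)$ the second is less than $\Phi(1,0)=-rp_2(1)=-\theta p_2(2)$. In all cases, therefore,
\begin{equation}
D\ge(1-s)\frac{\phi_2}{d(j+1)}p_2(j),\qquad p_1(k)-D\ge(s+\eps+\theta)p_2(j). \label{eq:D}
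\end{equation}
Next, $\Phi(j,k)=r\tau_2(j)p_2(j)-\tau_1(k)p_1(k)-(k-\mu_1)D$. Since this is positive, (\ref{eq:stein}) gives
\[
r\tau_2(j)p_2(j)>\tau_1(k)\big(p_1(k)-D\big)+\frac{d(k)}{\phi_1}\tau_1(k-1)D.
\]
Substitute (\ref{eq:D}) and divide by $r\tau_2(j)p_2(j)$.
\end{proof}

For the third lemma let $\sigma$ be as in Theorem \ref{thm:main}. Extend $\sigma$ and $d$ to $[0,\infty)$ using (\ref{eq:class}), and define
\[
w(x)=\frac{d(x)-d(\mu)}{x-\mu}=\int_0^1d'\big(ux+(1-u)\mu\big)\,du,\qquad x\ge0.
\]
Since $d'$ is again of the form (\ref{eq:class}), this function has the following properties.
\begin{enumerate}[(a)]
\item $w$ is positive, increasing and concave, with $w(0)=\sigma(\mu)$.
\item $xw'(x)/w(x)$ is non-decreasing. Indeed, each $(ue^t+(1-u)\mu)^{\alpha_i}$ is log-convex in $t$, and sums and integrals preserve log-convexity.
\item $w\ge\sigma$ and $w'\le\sigma'$. Indeed, replacing $\mu$ by $0$ in the integral gives $\sigma(x)$, and $d'$ is increasing and concave.
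\item $w(x)/(x+\mu)$ is non-increasing. Indeed, $\mu w'(0)=\sigma(\mu)-\sigma(0)\le w(0)$, so concavity gives $w(x)\ge w(0)+xw'(x)\ge(x+\mu)w'(x)$.
\end{enumerate}

\begin{lemma}\label{lem:kernel}
Suppose $\sigma$ is non-constant and of the form (\ref{eq:class}). Then $\phi/d(\mu)$ is non-increasing in $\mu$, and for all $\phi>0$ and $k\ge0$,
\begin{equation}
\frac{\phi}{w(k+1)}\le\tau(k)\le\frac{\phi}{w(k+1)}\Big(1+\frac1{2(k+1)}\Big). \label{eq:kernel}
\end{equation}
\end{lemma}

\begin{proof}
We apply (\ref{eq:residual}) to three trial sequences, using $m-\mu=(d(m)-d(\mu))/w(m)$. Note that $w(m+1)/w(m)$ is non-increasing by (a).

First take $g(m)=d(\mu)/w(m)$. Then $e(0)=0$ and
\[
e(m)=\frac{d(m)}{w(m)}\Big(\frac{d(\mu)\,w(m)}{\phi\,w(m-1)}-1\Big),\qquad m\ge1,
\]
so $g\le\tau$. As $1/w$ is convex, $V=\E\tau(X)\ge d(\mu)/w(\mu)=d(\mu)/d'(\mu)$. By (\ref{eq:deriv}), $\phi/d(\mu)$ is non-increasing.

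Next take $g(m)=\phi/w(m+1)$. Then $w(m)e(m)=d(\mu)-\phi\,w(m)/w(m+1)$ is non-increasing, which gives the lower bound in (\ref{eq:kernel}).

Finally let $g$ be the right-hand side of (\ref{eq:kernel}). For $m\ge1$ the residual has the sign of $B(m)-\phi$, where
\[
B(x)=\Big(d(\mu)+\frac{\sigma(x)}2\Big)\frac{w(x+1)}{w(x)}\cdot\frac{2x+2}{2x+3}.
\]
The upper bound follows once we show that $B$ is non-decreasing on $[1,\infty)$ and that $e(0)\le0$.

\emph{Monotonicity of $B$.} Fix $x\ge1$ and put $\omega=xw'(x)/w(x)\in(0,1)$. We have
\[
(\log B)'(x)=\frac{\sigma'(x)}{2\mu\sigma(\mu)+\sigma(x)}+\frac{w'(x+1)}{w(x+1)}-\frac{\omega}{x}+\frac1{(x+1)(2x+3)}.
\]
By (b), the second term is at least $\omega/(x+1)$. In the first term use $\sigma(\mu)\le(1-\omega)w(x)$ from (a), $\sigma'(x)\ge\omega w(x)/x$ and $\sigma(x)\le w(x)$ from (c), and $\mu\le x(1-\omega)/\omega$ from (d). This gives
\begin{align*}
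x(x+1)(\log B)'(x)&\ge\frac{(x+1)\omega^2}{2x(1-\omega)^2+\omega}-\omega+\frac x{2x+3}\\
&=\frac x{2x+3}-\frac{xh}{2x(1-\omega)^2+\omega},
\end{align*}
where $h=\omega(1-2\omega)(2-\omega)$. It suffices that $2x(1-\omega)^2+\omega-(2x+3)h\ge0$. This is clear if $\omega\ge1/2$. If $\omega<1/2$, then $h\le1-2\omega\le(1-\omega)^2$, so for fixed $\omega$ the expression is smallest at $x=1$. There it equals
\[
2-13\omega+27\omega^2-10\omega^3\ge2-13\omega+22\omega^2>0.
\]

\emph{The sign of $e(0)$.} We must show that $\phi\ge\frac23\mu w(1)$. If $\mu\ge2$, then (d) gives $w(1)\le\frac32w(0)$, and Jensen's inequality gives $\phi=\E d(X)\ge d(\mu)=\mu w(0)$.

Now let $\mu\le2$. Rescale $\phi$ and $\sigma$ so that $\sigma(1)=1$, and put $\beta=\sigma(2)-1\in[0,1]$. The slope $(\sigma(t)-1)/(t-1)$ is convex in $t$, because $\sigma'$ is convex. It is at most $1$ at $t=0$ and equals $\beta$ at $t=2$. Hence
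\[
w(1)=1+\mu\frac{\sigma(\mu)-1}{\mu-1}\le(1-\beta)\Big(1+\mu-\frac{\mu^2}2\Big)+\beta(1+\mu)\le\frac32(1-\beta)+\beta(1+\mu),
\]
so $\frac23\mu w(1)\le\mu+\beta\mu(2\mu-1)/3$. On the other hand, convexity of $d$ gives $d(m)\ge m+2\beta(m-1)_+$ for integers $m\geq 0$, so $\phi\ge\mu+2\beta\,\E(X-1)_+$. Since $p(0)p(2)/p(1)^2=d(1)/d(2)\ge1/4$, we have $p(0)+p(2)\ge p(1)$ and so $p(1)\le1/2$. Using $2(m-1)_+\ge m-\mathbf 1_{\{m=1\}}$, we obtain
\[
2\,\E(X-1)_+\ge\max\{0,\ \mu-\tfrac12,\ 2\mu-2\}\ge\mu(2\mu-1)/3.
\]
The last inequality holds on $[0,2]$ because the maximum is the piecewise linear interpolant of the convex function on the right at $0,\frac12,\frac32,2$. Thus $\phi\ge\frac23\mu w(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that $X_2\leL X_1$ if (\ref{eq:C}) holds or if $r\le1/2$. Since (\ref{eq:C}) is necessary, all assertions then follow from Lemma \ref{lem:diag}(ii). Suppose the order fails. By Lemmas \ref{lem:diag}(i) and \ref{lem:max}, there are $j,k$ satisfying (\ref{eq:max}). Put
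\[
x=k+s=r(j+1),\qquad y=\frac x{\mu_1}=\frac{j+1}{\mu_2},\qquad\kappa=1+\frac1{2(j+1)}.
\]

We first bound $P$ and $Q$ in terms of $w_1$ alone. Let $q_i=d(y\mu_i)/d(\mu_i)$. As $\log d(e^t)$ is convex in $t$, we have $q_2\ge q_1$ if $y>1$ and $q_2\le q_1$ if $y<1$. Therefore both
\[
\frac{\mu_iw_i(y\mu_i)}{d(\mu_i)}=\frac{q_i-1}{y-1}\qquad\text{and}\qquad\frac{\mu_iw_i(y\mu_i)}{d(y\mu_i)}=\frac{1-1/q_i}{y-1}
\]
are at least as large for $i=2$ as for $i=1$. The case $y=1$ follows by continuity. Using Lemma \ref{lem:kernel} and the fact that $d(t)/t^2$ is non-increasing, we get
\begin{align}
\kappa P&\ge\frac{d(\mu_1)\,w_2(j+1)}{r\,d(\mu_2)\,w_1(k+1)}\ge\frac{w_1(x)}{w_1(k+1)},\label{eq:Pbound}\\
\kappa Q&\ge\frac{d(k)\,w_2(j+1)}{r\,d(j+1)\,w_1(k)}\ge\frac{d(k)\,w_1(x)}{d(x)\,w_1(k)}\ge\frac{k^2\,w_1(x)}{x^2\,w_1(k)}. \label{eq:Qbound}
\end{align}
Also, by concavity,
\begin{equation}
w_1(x)\ge(1-s)w_1(k)+sw_1(k+1). \label{eq:concave}
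\end{equation}

\emph{Case 1: $(j,k)\ne(2,1)$.} We claim that
\begin{equation}
\gamma:=\frac{\eps x}{k+1}-s(1-s)\Big(\frac1{k+1}+\frac1x\Big)\ge\frac1{2(j+1)}. \label{eq:gamma}
\end{equation}
For fixed $k$ and $s\in[0,1]$, the quantity $\eps=1-(k+s)/(j+1)$ increases with $j$. So it is enough to check $j=k+1$ when $k\ge2$, and $j=3$ when $k=1$. For $j=k+1$,
\[
(k+2)\gamma=(2-s)\frac{k+s}{k+1}-s(1-s)\Big(\frac{k+2}{k+1}+\frac{k+2}{k+s}\Big)
\]
is non-decreasing in $k$. Thus only $(j,k)=(3,2)$ and $(3,1)$ remain. In these two cases $4\gamma-\frac12$ equals
\[
\frac{10-35s+28s^2+6s^3}{6(2+s)}\qquad\text{and}\qquad\frac{2-8s+9s^2+3s^3}{2(1+s)},
\]
respectively. Since $s^3\ge\frac34s-\frac14$, the first numerator is at least $\frac12(17-61s+56s^2)$. The second is at least $2-8s+9s^2$. Both quadratics have negative discriminant, which proves (\ref{eq:gamma}).

Let $v=w_1(k+1)/w_1(k)-1$, which lies in $[0,1/k]$ by (d). By (\ref{eq:max}) and (\ref{eq:Pbound})--(\ref{eq:concave}),
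\[
\kappa>\psi(v):=(1+sv)\Big(\frac{s+\eps}{1+v}+(1-s)\frac{k^2}{x^2}\Big).
\]
We have $\psi'(v)=(1-s)\{sk^2/x^2-(s+\eps)/(1+v)^2\}$. This is non-positive on $[0,1/k]$, because $\gamma\ge0$ is equivalent to $(s+\eps)x^2\ge s(k+1)^2$. Hence $\psi(v)\ge\psi(1/k)=1+\gamma\ge\kappa$, a contradiction.

\emph{Case 2: $(j,k)=(2,1)$.} Here $x=3r\in(1,\frac32]$, $s=x-1$, $s+\eps=2x/3$ and $\kappa=7/6$. For integers $m\geq 0$ we have $d(m)\le d(2)m(m+1)/4$. Together with $V_2\le\mu_2$ and $2r\leq 1$, this gives
\[
\phi_2\le\frac{d(2)\,\mu_2(\mu_2+2)}{4}\le\frac{d(2)\,\mu_1(\mu_1+1)}{4r^2}.
\]
By (\ref{eq:Pbound}) and (d), $\kappa P\ge(\mu_1+1)/(\mu_1+2)$. So $\theta\kappa P\ge4r^3/(\mu_1(\mu_1+2))$. Let $u=1-w_1(1)/w_1(2)$, which lies in $[0,1/(\mu_1+2)]$. Since $w_1(2)/w_1(1)\ge1+u$, inequalities (\ref{eq:max}) and (\ref{eq:Pbound})--(\ref{eq:concave}) give
\[
\frac76>\frac{2x}3\big(1-(2-x)u\big)+\frac{2-x}{x^2}\big(1+(x-1)u\big)+\frac{4x^3}{27\mu_1(\mu_1+2)}.
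\]
The right-hand side is decreasing in $u$, so we may put $u=1/(\mu_1+2)$. Multiplying by $\mu_1(\mu_1+2)$ yields $a\mu_1^2-b\mu_1+c<0$, where
\[
a=\frac{4x^3-7x^2-6x+12}{6x^2},\qquad b=\frac{10}3-\frac{2x^2}3-\frac1x-\frac2{x^2},\qquad c=\frac{4x^3}{27}.
\]
By the arithmetic-geometric mean inequality, $x^2/2+2/x^2\ge2$ and $x^2/6+1/x\ge3\cdot24^{-1/3}>1.035$. So $b<0.3$. With $t=\frac32-x\in[0,\frac12]$,
\[
4ac=\frac8{81}\Big(\frac32-t\Big)\Big(\frac34+11t^2-4t^3\Big)\ge\frac8{81}\Big(\frac98-\frac34t+9t^2\Big)>\frac8{81}>0.09.
\]
Thus $a>0$ and $a\mu_1^2+c\ge2\sqrt{ac}\,\mu_1>b\mu_1$, again a contradiction.
\end{proof}

\begin{example}[Conway-Maxwell-Poisson distribution]\label{ex:cmp}
Theorem \ref{thm:main} applies when $1<\nu\le2$. For large $\nu$, condition (\ref{eq:C}) is not sufficient at all means. To see this, take $\phi_1=2^{\nu/2}$ and $\phi_2=3^\nu$, and let $\nu\to\infty$. Then $Z_1\sim2^{\nu/2}$ and $Z_2\sim2(9/2)^\nu$, so (\ref{eq:CZ}) eventually holds, because $9/(2\sqrt2)>3$. But $X_1$ tends to the constant $1$ and $X_2$ to the uniform distribution on $\{2,3\}$, with convergence of the means. So $X_2\leL X_1$ eventually fails.

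For $0<\nu\le1$ the family is decreasing in $\phi$ in the Lorenz order. In this range the sequence (\ref{eq:xi}) is concave and tends to $-\infty$, so the set where it is positive is empty or a finite interval. The proof of Lemma \ref{lem:diag}(i) then gives $\Phi(k,k)\le0$ for all $k$ and all $\phi_1<\phi_2$, whence $R_k\le0$ in (\ref{eq:R}). For fixed $t>0$ and $k<t\mu<k+1$,
\[
\phi\,\partial_\phi\E(X/\mu-t)_+=\frac{R_k-(t\mu-k)\tau(k)p(k)}{\mu}\le0,
\]
and (\ref{eq:stoploss}) follows by continuity in $\phi$. With Theorem \ref{thm:nowhere}, this shows that the family with $\nu>0$ is Lorenz monotone in $\phi$ if and only if $\nu\le1$.
\end{example}

\begin{example}[Bessel distribution]
For $\nu\ge0$, Theorem \ref{thm:main} shows that $X_2\leL X_1$ if and only if
\[
\Big(\frac{\phi_1}{\phi_2}\Big)^{\nu/2}\frac{I_\nu(2\sqrt{\phi_2})}{I_\nu(2\sqrt{\phi_1})}\ge1+\Big(1-\frac{\mu_1}{\mu_2}\Big)\frac{\phi_2}{\nu+1},
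\]
where $I_\nu$ is the modified Bessel function and $\mu_i=\sqrt{\phi_i}\,I_{\nu+1}(2\sqrt{\phi_i})/I_\nu(2\sqrt{\phi_i})$.
\end{example}

\subsection{Large mean burdens}

In this subsection and the next we assume that
\begin{equation}
\sigma(m)=m^{\nu-1},\ \ \nu>1,\ \ \eta=\nu,\qquad\text{or}\qquad\sigma(m)=\nu+m,\ \ \nu>-1,\ \ \eta=2. \label{eq:families}
\end{equation}
In both cases $d(m)=m^\eta(1+O(1/m))$, and $\mu_*$ is defined by Lemma \ref{lem:diag}(ii). Constants $C$ and those implied by $O(\cdot)$ depend only on $\sigma$.

\begin{theorem}\label{thm:large}
Assume (\ref{eq:families}). There is a $\mu_0$, depending on $\sigma$, such that for $\mu_0\le\mu_1<\mu_2$ we have $X_2\leL X_1$ if and only if (\ref{eq:C}) holds, that is, if and only if $\mu_1\le\mu_*(\mu_2)$. As $\mu\to\infty$,
\begin{equation}
\mu-\mu_*(\mu)=\frac{\eta-1}\eta\log\mu+\frac1\eta\log\log\mu+\frac1\eta\log\frac{\eta-1}{\eta\,\sigma(1)}+o(1). \label{eq:gap}
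\end{equation}
\end{theorem}

We need a substitute for Lemma \ref{lem:kernel}. Let $c$ be the positive solution of $d(c)=\phi$, and put
\[
G(x)=\phi\,\frac{x-c}{d(x)-\phi}=c\,T(x/\tilde c),\qquad T(y)=\frac{y-1}{y^\eta-1},
\]
where $\tilde c=c$ in the first case of (\ref{eq:families}) and $\tilde c=c+\nu$ in the second. The function $T$ is positive and smooth on $(0,\infty)$, and $T'(y)$, $yT''(y)$ and $yT'(y)/T(y)$ are bounded. Moreover $T(1)=1/\eta$ and $T'(1)=-\lambda$, where
\[
\lambda=\frac{\eta-1}{2\eta}.
\]

\begin{lemma}\label{lem:asymp}
Assume (\ref{eq:families}). For all sufficiently large $\mu$ and all $k\ge0$,
\[
|c-\mu|\le C,\qquad|G(k+1)-\tau(k)|\le\frac{C\tau(k)}{k+1},\qquad\E\big|\tau(X)-\mu/\eta+\lambda(X-\mu)\big|\le C.
\]
In particular, $V=\mu/\eta+O(1)$.
\end{lemma}

For the Conway-Maxwell-Poisson distribution, finer expansions of the mean and variance are given by \citet{GIOS:19}.

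\begin{proof}
The bounds $|G'(x)|\le C$ and $|G''(x)|\le C/x$ imply
\begin{equation}
|G'(a)-G'(b)|\le C(b-a)/b,\qquad0\le a<b, \label{eq:Gprime}
\end{equation}
by the first bound if $a\le b/2$ and by the second otherwise. The residual of $g(m)=G(m+1)$ is $e(m)=G(m)-G(m+1)+\mu-c$. So $\E e(X)=0$ gives $|c-\mu|\le C$. For integers $a\le k<b$, inequality (\ref{eq:Gprime}) gives $|e(b)-e(a)|\le C(b-a)/(k+1)$. Since
\[
\Cov(f(X),\mathbf 1_{\{X>k\}})=\sum_{a\le k<b}(f(b)-f(a))p(a)p(b),
\]
the second assertion follows from (\ref{eq:residual}).

By Chebyshev's inequality and $V\le\mu$, we have $\E[1/(X+1)]\le6/\mu$. As $\tau\le\mu$, it follows that $\E|\tau(X)-G(X+1)|\le C$. By (\ref{eq:Gprime}),
\[
|G(x)-G(c)-G'(c)(x-c)|\le C(x-c)^2/c.
\]
Also $\E(X+1-c)^2=O(\mu)$, $G(c)=\mu/\eta+O(1)$ and $G'(c)=-\lambda+O(1/\mu)$. These estimates give the third assertion, and $V=\E\tau(X)$ gives the last.
\end{proof}

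\begin{proof}[Proof of Theorem \ref{thm:large}]
Put $\Delta=\mu_2-\mu_1$. By (\ref{eq:deriv}) and Lemma \ref{lem:asymp},
\begin{equation}
\mu\,\partial_\mu\log\phi=\partial_\mu\log Z=\eta+O(1/\mu). \label{eq:growth}
\end{equation}
Take $\mu_0$ large enough that this lies between $1$ and $\eta+1$ for $\mu\geq\mu_0$. Then (\ref{eq:CZ}) implies
\[
\frac{e^{(\eta+1)\Delta}-1}{\Delta}\ge\frac{\phi_2}{\mu_2\,\sigma(1)}\sim\frac{\mu_2^{\eta-1}}{\sigma(1)}.
\]
Hence, if (\ref{eq:C}) holds or $r\le1/2$, we can make $\Delta$ as large as we wish by increasing $\mu_0$.

We prove the order when $r\ge1/4$ and either (\ref{eq:C}) holds or $r\le1/2$. The case $r<1/4$ then follows by transitivity, since $\mu_2/\mu_1$ is a product of factors in $[2,4]$. Suppose the order fails, and take $j,k$ from Lemmas \ref{lem:diag}(i) and \ref{lem:max}.

By (\ref{eq:growth}), each of $\phi/\mu^\eta$, $c/\mu$ and $\tilde c/\mu$ has logarithmic derivative $O(\mu^{-2})$ with respect to $\mu$. Each therefore changes by a factor $1+O(\eps/\mu_1)$ between $\mu_1$ and $\mu_2$. The numbers $k/\mu_1$, $(k+1)/\mu_1$ and $(j+1)/\mu_2$ agree up to a factor $1+O(1/k)$. Since $yT'(y)/T(y)$ is bounded, Lemma \ref{lem:asymp} shows that $P$ and $Q$ both equal $1+O(1/k+\eps/\mu_1)$ for large $k$. So, for a sufficiently large constant $K$ and large $\mu_0$, the inequality $\eps k\ge K$ would give
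\[
(s+\eps)P+(1-s)Q\ge(1+\eps)(1-\eps/2)\ge1,
\]
contrary to (\ref{eq:max}). Thus $\eps k<K$.

From $k+1\le j\le k/r$ and $r\ge1/4$ we now obtain
\[
k\ge\mu_1/\Delta,\qquad j-k\le4K,\qquad j\le4K\mu_2/\Delta.
\]
For large $\Delta$ the last inequality gives $d(j)\le\phi_2/2$, and so $p_2(j-i)\le2^{-i}p_2(j)$. Since $k-r(j-i)\le i+1$, equation (\ref{eq:Phi2}) yields
\[
0<\Phi(j,k)\le4p_2(j)-p_1(k-1).
\]
However, (\ref{eq:growth}) gives $Z_1/Z_2\le e^{-\Delta}$ and $(\phi_2/\phi_1)^k\le r^{-(\eta+1)k}\le e^{4(\eta+1)K}$. Also $\phi_2/d(k)\le C\Delta^\eta$. Hence
\[
\frac{p_2(j)}{p_1(k-1)}=\frac{Z_1}{Z_2}\Big(\frac{\phi_2}{\phi_1}\Big)^{k-1}\prod_{m=k}^j\frac{\phi_2}{d(m)}\le Ce^{-\Delta}\Delta^{\eta(4K+1)},
\]
which is less than $1/4$ for large $\Delta$. This contradiction proves the first assertion.

For (\ref{eq:gap}), take $\mu_2=\mu\to\infty$ and $\mu_1=\mu_*(\mu)$. We have shown that the order holds at $r=1/2$, so $\mu_1\ge\mu/2$. As above, $\Delta\to\infty$. Equality in (\ref{eq:CZ}), together with (\ref{eq:growth}), gives
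\[
\eta\Delta+O(\Delta/\mu)=(\eta-1)\log\mu+\log\Delta-\log\sigma(1)+o(1).
\]
Therefore $\Delta\sim\eta^{-1}(\eta-1)\log\mu$, and substituting this into $\log\Delta$ gives (\ref{eq:gap}).
\end{proof}

\subsection{The Gini and Pietra indices}

The Gini index of $X$ is $\E|X-X'|/(2\mu)$, where $X'$ is an independent copy of $X$, and the Pietra index is $\E(X-\mu)_+/\mu$. \citet{CM:26} saw dips in the Pietra index near integer means for the Conway-Maxwell-Poisson distribution with large $\nu$, and weaker signs of them for the Bessel distribution. These dips occur for every $\sigma$ in (\ref{eq:families}).

\begin{corollary}\label{cor:indices}
Assume (\ref{eq:families}). As $\mu\to\infty$, through non-integer values in the first formula,
\[
\phi\,\partial_\phi\log(\mathrm{Pietra})=\lambda-(\mu-\lfloor\mu\rfloor)+o(1),\qquad\phi\,\partial_\phi\log(\mathrm{Gini})=-\frac1{2\eta}+o(1).
\]
In particular, the Gini index is eventually strictly decreasing in $\mu$, while the Pietra index has a strict local minimum at every sufficiently large integer.
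\end{corollary}

\begin{proof}
The ratio $p(m+1)/p(m)$ tends to one for $m$ within any fixed distance of the mode $\lfloor c\rfloor$. Hence $\max_mp(m)\to0$, and so $M:=\E(X-\mu)_+=\frac12\E|X-\mu|\to\infty$. By Lemma \ref{lem:asymp},
\begin{equation}
\Cov(\tau(X),f(X))=-\lambda\Cov(X,f(X))+O(1)\quad\text{uniformly over }|f|\le1, \label{eq:covtau}
\end{equation}
and $\phi\,\partial_\phi\log\mu=V/\mu\to1/\eta=1-2\lambda$.

For $j<\mu<j+1$ we have $M=\tau(j)p(j)$. Equations (\ref{eq:deriv}), (\ref{eq:stein}) and (\ref{eq:covtau}) give
\[
\phi\,\partial_\phi M=(j+1-\mu)M+\Cov(\tau(X),\mathbf 1_{\{X>j\}})=(j+1-\mu-\lambda)M+O(1),
\]
which proves the first formula.

Let $F$ be the distribution function of $X$, and let $S=\frac12\E|X-X'|=\sum_kF(k)(1-F(k))$. Then $S\ge M$. The function $f(k)=F(k)+F(k-1)-1$ satisfies $\E f(X)=0$ and
\[
S=\Cov(X,f(X))=\sum_k\tau(k)p(k)\big(p(k)+p(k+1)\big).
\]
Summation by parts gives $\sum_k\tau(k)p(k)(p(k)-p(k+1))=\sum_k(\mu-k)p(k)^2=o(S)$. So $\sum_k\tau(k)p(k)^2=S/2+o(S)$. Since $\phi\,\partial_\phi F(k)=-\tau(k)p(k)$,
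\[
\phi\,\partial_\phi S=\sum_k\tau(k)p(k)\big(f(k)+p(k)\big)=\big(\tfrac12-\lambda+o(1)\big)S,
\]
which proves the second formula.
\end{proof}

\section{Concluding remarks}

In this model, any density dependence in parasite mortality breaks the rule that heavier infection always reduces aggregation in the Lorenz order. For the death rates (\ref{eq:class}), the rule is restored once the increase in mean burden passes an explicit threshold, and doubling the mean is always enough. This combines with the fixed-mean theorem of \citet{CM:26}: starting from a death rate of the form (\ref{eq:class}), aggregation falls if the mean is at least doubled and the death rate is multiplied by any positive non-decreasing sequence.

We have not determined the order at small means for the Conway-Maxwell-Poisson distribution with $\nu>2$ or the Bessel distribution with $\nu<0$. Example \ref{ex:cmp} shows that further conditions are needed for the former when $\nu$ is large. It would be interesting to know the largest $\nu$ for which (\ref{eq:C}) is exact at all means, and whether the Gini index decreases at all means under (\ref{eq:class}).

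\end{document}
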